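# Patil's approximants in higher dimensions: a ball multiplier obstruction and the exact Weyl multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patil's approximants recover a Hardy function on the disc from any boundary set of positive measure, with convergence in $H^p$ for $1<p<\infty$. They are also defined for harmonic gradients in $\mathbb R^d$, $d\ge3$, where they are the Tikhonov regularization of the Cauchy problem, and for holomorphic functions on the polydisc $\mathbb D^d$, $d\ge2$. For harmonic gradients on a bounded $C^1$ domain, we prove that their $L^p$ operator norms tend to infinity for every $p\in(1,\infty)$ other than $2$, provided the data set has a tangent half-space at one point. The same holds on the polydisc if the normal to this half-space has coordinates of both signs. For products of proper arcs, the exact range of convergence is $2d/(d+1)<p<2d/(d-1)$. On the Euclidean ball and on the polydisc, $\log^2k$ is the exact Weyl multiplier for almost everywhere convergence over the class of all nonempty open data sets. In particular, the approximants of a continuous function can diverge almost everywhere off a small open data set.

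## 1. Introduction

Let $E$ be a subset of positive measure of the unit circle. Carleman, Goluzin and Krylov showed how to recover a Hardy function $F$ inside the disc from its values on $E$; see [4] for the history. Patil [12] obtained essentially the same approximants from a Toeplitz operator. If $P$ is the orthogonal projection of $L^2$ onto $H^2$ and $T=P\chi_E$ acts on $H^2$, they are
$$g_\lambda=\lambda T(I+\lambda T)^{-1}F,\qquad \lambda>0.\tag{1}$$
He proved that $g_\lambda\to F$ in $H^p$ as $\lambda\to\infty$, for every such $E$ and every $1<p<\infty$.

The function $g_\lambda$ minimizes $\lambda\|\chi_E(g-F)\|_2^2+\|g\|_2^2$ over $g\in H^2$, so (1) is a Tikhonov regularization. Up to a scalar factor, it solves the bounded extremal problem used in band-limited identification [3, 4].

Gomari Buanani [7] studied $g_\lambda$ off an interval and recorded the question of almost everywhere convergence there. That paper uses a logarithmic change of variable to turn $g_\lambda$ into a Fourier integral at frequency $\frac1{2\pi}\log(1+\lambda)$, and then shifts the contour across a strip of width $\pi$. Its proposed counterexample, $1/(1+ix)$, has a pole in the upper half-plane and so does not decide the question for $H^2$. We do not treat the one-variable question here.

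Formula (1) has two standard extensions to higher dimensions.

* **Harmonic case.** Here $X$ is the boundary of a bounded $C^1$ domain $\Omega\subset\mathbb R^d$, $d\ge3$. The class $\mathcal A$ consists of the restrictions to $X$ of gradients of complex functions harmonic near $\overline\Omega$. Recovering such a gradient from $E\subset X$ is the Cauchy problem for Laplace's equation. The corresponding extremal problems on the sphere and the shell were studied by Atfeh, Baratchart, Leblond and Partington [2].
* **Holomorphic case.** Here $X=\mathbb T^d$, $d\ge2$, and $\mathcal A$ consists of the holomorphic polynomials. This is the setting of Patil's second paper [13].

In both cases $H^p$ denotes the closure of $\mathcal A$ in $L^p(X)$. When $T$ is injective, the spectral theorem gives $g_\lambda\to F$ in $H^2$. We know of no earlier result that decides convergence in $H^p$, or almost everywhere on $X$. We prove three results on these questions.

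1. If $E$ is asymptotic to a half-space at one point, the operators (1) are not uniformly bounded on $H^p$ for any $p\ne2$ (Theorem 3). In the holomorphic case we require the normal to the half-space to have coordinates of both signs. In the harmonic case the obstruction is that a scaling limit of (1) is the ball multiplier.
2. Let $X$ be the sphere or the torus, and let $F=\sum F_k$ be the expansion in homogeneous polynomials. If $\sum\log^2(k+2)\|F_k\|_2^2<\infty$, then $g_\lambda\to F$ almost everywhere for every nonempty open $E$ (Theorem 4). This fails for every nondecreasing weight $W$ with $\liminf W(k)/\log^2k=0$, even for continuous $F$ (Theorem 5).
3. If $E\subset\mathbb T^d$ is a product of proper arcs, Patil's $H^p$ theorem holds exactly when $2d/(d+1)<p<2d/(d-1)$ (Example 2).

The open sets constructed for Theorem 5 are irregular. We do not decide whether the logarithm is needed for a smooth set such as a spherical cap.

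Section 2 computes the limit of (1) for a half-space of data in a flat boundary. Section 3 contains the main theorems, and Section 4 gives two examples.

**Notations.**

1. $n$ is the real dimension of $X$, so $n\ge2$. Always $1<p<\infty$.
2. $\|\cdot\|$ is the $L^2$ norm and $|E|$ is the measure of $E$.
3. $G_\lambda=\lambda T(I+\lambda T)^{-1}$ and $R_\lambda=I-G_\lambda=(I+\lambda T)^{-1}$. Both are contractions of $H^2$. A superscript indicates the data set when necessary.
4. The map $\lambda\mapsto g_\lambda$ is smooth with values in $L^2$. We use its version that is continuous in $\lambda$ at almost every point of $X$.

## 2. Boundary value functions

We shall use two classical theorems.

**Theorem 1** (Fefferman [6]). *Let $m$ be a bounded measurable function on $\mathbb R^n$. Suppose that for every unit vector $v$ in some nontrivial arc of a great circle there is a point $\xi_v$ such that $m(\xi_v+r\xi)\to\chi_{\{\xi\cdot v<0\}}$ a.e. as $r\to0^+$. Then $m$ is not a Fourier multiplier of $L^p$ for any $p\ne2$.*

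The theorem is stated in [6] for the ball, but its proof gives this form. A multiplier bound implies the $\ell^2$-valued inequality for the half-space multipliers with normals in the arc. Finitely many rotations extend it to the whole great circle, and that inequality is the one disproved in [6].

**Theorem 2** (Rademacher–Menshov; see [8]). *If $\Delta_0,\Delta_1,\dots$ are orthogonal in $L^2$ and $B^2=\sum\log^2(j+2)\|\Delta_j\|^2<\infty$, then $\sum\Delta_j$ converges a.e., and the supremum of the moduli of its partial sums has norm at most $CB$.*

The usual proof applies to vector-valued functions. The next lemma replaces the explicit formula for $g_\lambda$ that is available in one variable.

**Lemma 1.** *For $F\in H^2$ and $Y\in L^2$,*
$$\|G_\lambda F\|\le\lambda^{1/2}\|\chi_EF\|,\qquad \|R_\lambda PY\|\le\lambda^{-1/2}\|\chi_EY\|+\|(1-\chi_E)Y\|.$$

**Proof.** The first inequality follows from $G_\lambda^2\le\lambda T$. The second follows from $\|R_\lambda P\chi_E\|^2=\|R_\lambda TR_\lambda\|\le1/\lambda$. ∎

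For the rest of this section the boundary is $\mathbb R^n$. Given a unit vector $\nu$, we take the data set and the parameter to be
$$Z_s=\{x:x\cdot\nu<-s\},\qquad \lambda=e^{2\pi s},\qquad s\to+\infty.$$

### 2.1. Harmonic case

The space $H^2(\mathbb R^n)$ consists of the fields $F\in L^2(\mathbb R^n;\mathbb C^{n+1})$ with $\widehat F(\xi)\in\mathbb C\,(i\xi,-|\xi|)$. These are the boundary values of harmonic gradients in the upper half-space. Put $\Gamma=\mathbb R^n\setminus\{0\}$ and $q(\xi)=|\xi|$.

**Proposition 1.** *The operators $G_\lambda^{Z_s}$ converge strongly on $H^2(\mathbb R^n)$ to the Fourier multiplier $S$ with symbol $\chi_{\{q<1\}}$.*

**Proof.** We may take $\nu=e_1$. Write $\xi=(\xi_1,\xi')$, $m=|\xi'|$ and $\xi_1=m\sinh\theta$. For an amplitude $a(\theta,\xi')$ put
$$F_a^\pm(x)=\iint e^{i(\pm x_1m\sinh\theta+x'\cdot\xi')}\,(\pm im\sinh\theta,\ i\xi',\ \mp m\cosh\theta)\,a(\theta,\xi')\,d\theta\,d\xi'.$$
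Then $F_a^+\in H^2$. The Fourier transform of $F_a^-$ is parallel to $(i\xi,|\xi|)$, so $F_a^-\perp H^2$. By Plancherel's theorem,
$$\|F_a^\pm\|^2=2(2\pi)^n\iint|a|^2\,m\cosh\theta\,d\theta\,d\xi'.\tag{2}$$

Suppose that $a$ is compactly supported in $\xi'$, entire in $\theta$, and has Gaussian decay in the strip $|\Im\theta|\le\pi$. If $x_1<0$, the exponential in $F_a^+$ is bounded for $-\pi\le\Im\theta\le0$. If $x_1>0$, it is bounded for $0\le\Im\theta\le\pi$. Shifting the contour gives
$$F_a^+=F^-_{a(\cdot-i\pi)}\ \text{ on }\{x_1<0\},\qquad F_a^+=F^-_{a(\cdot+i\pi)}\ \text{ on }\{x_1>0\}.$$
In particular, $Y=F_a^+-F^-_{a(\cdot+i\pi)}$ vanishes off $Z_0$ and satisfies $PY=F_a^+$. Lemma 1 now gives
$$\|G_\lambda^{Z_0}F_a^+\|\le\lambda^{1/2}\|F^-_{a(\cdot-i\pi)}\|,\qquad \|R_\lambda^{Z_0}F_a^+\|\le\lambda^{-1/2}\big(\|F_a^+\|+\|F^-_{a(\cdot+i\pi)}\|\big).\tag{3}$$

By density, it is enough to treat $F=F_b^+$ with $b$ smooth and compactly supported in $\{\xi'\ne0,\ \alpha<|\xi|<\beta\}$, where either $\alpha>1$ or $\beta<1$. Translation by $se_1$ replaces $Z_s$ by $Z_0$ and $b$ by $a=e^{-ism\sinh\theta}b$. Define
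$$\tilde a(\theta,\xi')=\frac1{2\pi}\int_{\alpha s}^{\beta s}e^{-i\sigma\theta}\left(\int e^{i(\sigma\tau-sm\sinh\tau)}e^{-(\theta-\tau)^2}b(\tau,\xi')\,d\tau\right)d\sigma.$$
If $\sigma$ ran over all of $\mathbb R$, Fourier inversion would give $a$.

For $\sigma\notin[\alpha s,\beta s]$, the derivative $\sigma-sm\cosh\tau$ of the inner phase has modulus at least $c(s+|\sigma|)$ on the support of $b$. Its higher derivatives are $O(s)$. Two integrations by parts therefore give $|a-\tilde a|\le Cs^{-1}e^{-\theta^2/2}$ for real $\theta$. By (2), $\|F_a^+-F_{\tilde a}^+\|\to0$.

The amplitude $\tilde a$ satisfies the hypotheses of (3), and directly from its definition,
$$|\tilde a(\theta-i\pi,\xi')|\le Ce^{-\pi\alpha s-\theta^2/2},\qquad |\tilde a(\theta+i\pi,\xi')|\le Ce^{\pi\beta s-\theta^2/2}.$$
Since $\lambda^{1/2}=e^{\pi s}$, formulas (2) and (3) show that $G_\lambda^{Z_s}F\to0$ if $\alpha>1$, and that $R_\lambda^{Z_s}F\to0$ if $\beta<1$. ∎

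**Remark.** The contour shift is the counterpart of the one in [7]. Geometrically, a translation of $\theta$ by $i\pi$ is a half-turn about the edge of the data set. This idea comes from the Bisognano–Wichmann theorem [5].

### 2.2. Holomorphic case

Now $H^2(\mathbb R^n)$ consists of the $L^2$ functions whose Fourier transform vanishes off $\Gamma=(0,\infty)^n$. Assume that $\nu$ has a positive coordinate and a negative coordinate, and put
$$q(\xi)=\Big(\max_{\nu_j>0}\frac{\nu_j}{\xi_j}+\max_{\nu_j<0}\frac{|\nu_j|}{\xi_j}\Big)^{-1},\qquad \xi\in\Gamma.$$

**Proposition 2.** *The operators $G_\lambda^{Z_s}$ converge strongly on $H^2(\mathbb R^n)$ to the Fourier multiplier $S$ with symbol $\chi_{\{q<1\}}$.*

**Proof.** Write $\xi=\eta+\tau\nu$ with $\eta\perp\nu$. Each line $\eta+\mathbb R\nu$ that meets $\Gamma$ does so in a bounded interval $\tau_-<\tau<\tau_+$. On this interval $T^{Z_0}$ acts on $\widehat F$ with kernel
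$$\tfrac12\delta(\tau-\tau')+\mathrm{p.v.}\,\frac{i}{2\pi(\tau-\tau')}.$$
We diagonalize it as in [10]. Set $u=\log\frac{\tau-\tau_-}{\tau_+-\tau}$, so that $d\tau/du=q$. After the corresponding unitary change of variable, the operator is convolution with
$$\tfrac12\delta(u)+\mathrm{p.v.}\,\frac{i}{4\pi\sinh(u/2)}.$$
Since $\int_{\mathbb R}\frac{\sin\sigma u}{\sinh(u/2)}\,du=2\pi\tanh\pi\sigma$, this operator is $(1+e^{2\pi A})^{-1}$, where $A=i\partial_u$.

Translation by $s\nu$ multiplies $\widehat F$ by $e^{-is\tau}$, and so replaces $A$ by $A+sq$. Hence
$$G_\lambda^{Z_s}=\big(1+e^{-2\pi s}+e^{2\pi s(A_s-1)}\big)^{-1},\qquad A_s=s^{-1}A+q.$$
Smooth compactly supported functions of $(\eta,u)$ form a core for multiplication by $q$, and $A_s\to q$ on this core. Thus $A_s\to q$ in the strong resolvent sense.

The functions of $A_s$ displayed above are bounded by $1$. They converge to $\chi_{(-\infty,1)}$ uniformly outside each neighborhood of $1$. Since $\{q=1\}$ has measure zero, the proposition follows. ∎

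## 3. Asymptotic behavior

### 3.1. Convergence in norm

Near $x_0\in X$ we use coordinates centered at $x_0$. They are given by projection onto the tangent plane in the harmonic case, and by the angles in the holomorphic case.

**Definition.** The point $x_0$ is an *edge point* of a measurable set $E$, with normal $\nu$, if $\chi_E(r\,\cdot)\to\chi_{\{x\cdot\nu<0\}}$ in $L^1_{\rm loc}(\mathbb R^n)$ as $r\to0^+$.

Every point near which $E$ is one side of a $C^1$ hypersurface of $X$ is an edge point. By De Giorgi's blow-up theorem [11, Theorem 15.5], $E$ has an edge point whenever it has finite nonzero perimeter in some coordinate ball.

**Theorem 3.** *Suppose that $E$ has an edge point. In the holomorphic case, suppose also that its normal has coordinates of both signs. Let $\Phi$ be continuous on $[0,\infty]$, with $\Phi(0)=0$ and $\Phi(\infty)=1$. Then, for every $p\ne2$,*
$$\sup\big\{\|\Phi(\lambda T)F\|_p:\ F\in\mathcal A,\ \|F\|_p\le1\big\}\longrightarrow\infty\qquad(\lambda\to\infty).$$
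*This applies in particular to $G_\lambda$, for which $\Phi(t)=t/(1+t)$.*

**Proof.** We transfer the problem to the flat boundary by dilation, as is done for eigenfunction expansions in [9]. Let $X_r$ be $X$ dilated by $1/r$ about the edge point, with its surface measure. Let $P_r$ and $T_r$ be the corresponding operators. Dilation does not change their norms. In the harmonic case we arrange that the inner normal at the edge point is $e_d$.

Fix a small coordinate neighborhood of the edge point. For $Y_r\in L^2(X_r)$, write $Y_r\to Y$ if two conditions hold as $r\to0$. First, the restriction of $Y_r$ to the dilated neighborhood, read in coordinates and extended by zero, tends to $Y$ in $L^2(\mathbb R^n)$. Second, the norm of $Y_r$ on the rest of $X_r$ tends to zero.

*Step 1: test functions.* We construct a translation invariant subspace $\mathcal D\subset H^2(\mathbb R^n)$ and verify the following statements.

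(a) For $F\in\mathcal D$ and small $r$, there are $F^r\in\mathcal A(X_r)$ with $F^r\to F$ and $\|F^r\|_p\to\|F\|_p$.

(b) Every $F\in H^2(\mathbb R^n)$ with $\widehat F\in C_c^\infty(\Gamma)$ is a limit in $L^2\cap L^p$ of elements of $\mathcal D$.

(c) A dense subspace of $H^2(\mathbb R^n)^\perp$ consists of limits of elements of $H^2(X_r)^\perp$.

In the holomorphic case, let $\mathcal D=\{F:\widehat F\in C_c^\infty(\Gamma)\}$, and let $F^r$ be the periodization of $F$ with period $2\pi/r$. This gives (a) and (b). For (c), periodize the functions whose Fourier transform lies in $C_c^\infty(\mathbb R^n\setminus\overline\Gamma)$.

In the harmonic case, let $v$ range over the finite linear combinations of the functions $|x-z|^{2-d}$ with $z_d<0$. Let $\mathcal D$ consist of the restrictions of $\nabla v$ to $\mathbb R^n$, and let $F^r$ be the restriction of $\nabla v$ to $X_r$. For small $r$ the poles lie outside the closure of the dilated domain, and $|\nabla v|\le C(1+|x|)^{-n}$ on $X_r$. The part of $X_r$ outside the coordinate neighborhood contributes $O(r^{n(p-1)})$ to $\|F^r\|_p^p$. Dominated convergence gives (a).

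On $\mathbb R^n$, the Fourier transform of $|x+e_d|^{2-d}$ is $ce^{-|\xi|}/|\xi|$. A field as in (b) is therefore the convolution of $\nabla|x+e_d|^{2-d}$ with a Schwartz function. Riemann sums give (b).

For (c), let $u$ be harmonic near the closure of the dilated domain, and let $j\le n$. The field
$$(\nabla u\cdot\nabla v)e_j-(\partial_jv)\nabla u-(\partial_ju)\nabla v$$
has zero divergence. If $\mathbf n$ is the inner unit normal, it follows that
$$(\mathbf n\cdot e_j)\nabla v-(\partial_jv)\mathbf n-(\mathbf n\cdot\nabla v)e_j\in H^2(X_r)^\perp.$$
As $r\to0$, these fields converge to the field with Fourier transform $(|\xi|e_j-i\xi_je_d)\widehat v(\xi)$. The $n$ vectors $|\xi|e_j-i\xi_je_d$ span the orthogonal complement of $(i\xi,-|\xi|)$. For a single pole, $\widehat v$ has no zeros, and all horizontal translates of $v$ are available. Hence a field orthogonal to all these limits belongs to $H^2(\mathbb R^n)$. This proves (c).

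*Step 2: passage to the limit.* Let $Y_r\to Y$. Approximate $PY$ by means of (a) and (b), and $(I-P)Y$ by means of (c). Since $P_r$ is a contraction, we obtain $P_rY_r\to PY$. By the definition of an edge point, multiplication by the characteristic function of the dilated data set passes to the limit as well. The Weierstrass theorem now gives, for each fixed $\lambda$,
$$\Phi(\lambda T_r)F^r\to\Phi(\lambda T^{Z_0})F,\qquad F\in\mathcal D.$$

Suppose that the supremum in the theorem is at most $C$ along a sequence $\lambda\to\infty$. By (a) and Fatou's lemma,
$$\|\Phi(\lambda T^{Z_0})F\|_p\le C\|F\|_p,\qquad F\in\mathcal D,$$
for these $\lambda$. By translation, the same bound holds with $Z_s$ in place of $Z_0$, where $\lambda=e^{2\pi s}$.

We can write $\Phi(\lambda T^{Z_s})=\Psi(G_\lambda^{Z_s})$, with $\Psi$ continuous on $[0,1]$, $\Psi(0)=0$ and $\Psi(1)=1$. By Propositions 1 and 2, these operators converge strongly to $\Psi(S)=S$. Fatou's lemma and (b) give $\|SF\|_p\le C\|F\|_p$ whenever $F\in H^2(\mathbb R^n)$ and $\widehat F\in C_c^\infty(\Gamma)$.

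*Step 3: the contradiction.* It follows that $\kappa\chi_{\{q<1\}}$ is an $L^p$ multiplier for every $\kappa\in C_c^\infty(\Gamma)$. In the harmonic case, one sees this by taking $\widehat F=(-i\xi/|\xi|,1)\kappa\widehat f$ and looking at the last component.

In the harmonic case $\{q<1\}$ is the unit ball, which contradicts Theorem 1. In the holomorphic case, suppose that $\nu_1>0>\nu_2$. Where the remaining coordinates are sufficiently large, $\{q=1\}$ is the cylinder over the hyperbola $\nu_1/\xi_1+|\nu_2|/\xi_2=1$. Its normals fill an arc, and Theorem 1 is again contradicted. ∎

**Corollary 1.** *Let $E$ be as in Theorem 3. For each $p>2$ there is $F\in H^p$ with $\limsup_{\lambda\to\infty}\|g_\lambda\|_p=\infty$. The same holds for $p<2$ whenever the operators $G_\lambda$ extend continuously to $H^p$.*

**Proof.** The sets $\{F\in H^p:\|G_\lambda F\|_p\le m\text{ for all }\lambda\ge m\}$, $m\in\mathbb N$, are closed, convex and symmetric. By Theorem 3 they have empty interior. By Baire's theorem they do not cover $H^p$. ∎

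### 3.2. Convergence almost everywhere

In this subsection $X$ is the unit sphere of $\mathbb R^d$, $d\ge3$, or the torus $\mathbb T^d$, $d\ge2$, with total measure $1$. We write $F=\sum F_k$ for the orthogonal expansion of $F\in H^2$ in homogeneous polynomials of degree $k$, and $\Pi_NF=\sum_{k\le N}F_k$.

**Theorem 4.** *Let $E_0$ be a nonempty open subset of the sphere, or a subset of positive measure of the torus. There is a constant $C$ such that, for every measurable $E\supset E_0$ and every $F\in H^2$,*
$$\Big\|\sup_{\lambda\ge1}|R_\lambda^EF|\Big\|^2\le C\sum_k\log^2(k+2)\|F_k\|^2.$$
*When the right side is finite, $g_\lambda\to F$ almost everywhere on $X$.*

**Proof.** There are $C$ and $\gamma\in(0,1)$, depending only on $E_0$ and $d$, such that
$$\sup_{x\in X}|F(x/2)|\le C\|\chi_{E_0}F\|^\gamma\|F\|^{1-\gamma}.\tag{4}$$
It suffices to check this for $F\in\mathcal A$.

In the harmonic case, write $F=\nabla u$, where $u$ has mean zero on a cap $\Sigma\subset E_0$. By the Poincaré inequality, the norm $\eta$ of the Cauchy data in $W^{1/2,2}(\Sigma)\times W^{-1/2,2}(\Sigma)$ is at most $C\|\chi_{E_0}F\|$. Also $\|u\|_{L^2(\Omega)}\le C\|F\|$. The interior stability theorem [1, Theorem 1.7] bounds the $L^2$ norm of $u$ on $\{|x|<3/4\}$ by $C\eta^\gamma(\|u\|_{L^2(\Omega)}+\eta)^{1-\gamma}$. Interior gradient estimates give (4).

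In the holomorphic case, let $\|F\|=1$ and $\epsilon=\|\chi_{E_0}F\|$. The Poisson kernel at $x/2$ lies between $3^{-d}$ and $3^d$. Let $\omega\ge3^{-d}|E_0|$ be its integral over $E_0$. The function $\log|F|$ is majorized by its Poisson integral. Jensen's inequality, applied to $|F|^2\epsilon^{-2\chi_{E_0}}$, gives $|F(x/2)|^2\epsilon^{-2\omega}\le2\cdot3^d$. This proves (4).

Let $Q_j$ be the spectral projection of $T^E$ for $[0,e^{-j}]$. On its range we have $\|\chi_{E_0}F\|\le e^{-j/2}\|F\|$. Since $\|\Pi_NF\|\le2^N\|F(\cdot/2)\|$, inequality (4) gives
$$\|Q_j\Pi_N\|=\|\Pi_NQ_j\|\le C2^Ne^{-\gamma j/2}.$$
Taking $N=\lfloor\gamma j/4\rfloor$, we obtain
$$\|Q_jF\|^2\le2\sum_{k>\gamma j/4}\|F_k\|^2+Ce^{-\gamma j/2}\|F\|^2.$$
The functions $\Delta_j=(Q_j-Q_{j+1})F$ are thus orthogonal with sum $F$, and
$$\sum_j\log^2(j+2)\|\Delta_j\|^2\le C\sum_j\frac{\log(j+2)}{j+1}\|Q_jF\|^2\le C\sum_k\log^2(k+2)\|F_k\|^2.$$
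When this is finite, Theorem 2 gives the required bound for $\sup_j|Q_jF|$, and $Q_jF\to0$ a.e.

For $j\le t\le j+1$, put $b_j(t,\mu)=(1+e^t\mu)^{-1}-\chi_{[0,e^{-j}]}(\mu)$. Then
$$|b_j|+|\partial_tb_j|\le C\min\big(e^j\mu,(e^j\mu)^{-1}\big).$$
The Sobolev inequality in $t$ and the spectral theorem give
$$\sum_{j\ge0}\Big\|\sup_{j\le t\le j+1}|R_{e^t}F-Q_jF|\Big\|^2\le C\|F\|^2.$$
Both assertions follow. ∎

**Theorem 5.** *Let $W$ be a positive nondecreasing sequence with $\liminf W(k)/\log^2k=0$. Let $E_0\subset X$ be a nonempty open set whose boundary has measure zero, and let $\epsilon>0$. There are an open set $E\supset E_0$ with $|E\setminus E_0|\le\epsilon$, and a uniform limit $F$ of polynomials in $\mathcal A$, such that*
$$\sum_kW(k)\|F_k\|^2<\infty\qquad\text{and}\qquad\limsup_{\lambda\to\infty}|g_\lambda(x)|=\infty\ \text{ for a.e. }x\in X\setminus E.$$

The set $E$ is built from very thin pieces, which begin to influence $g_\lambda$ one after another as $\lambda$ grows. The successive approximants then reproduce the logarithmic growth of the one-sided sums of the Hilbert matrix. The same growth underlies Menshov's divergent orthogonal series [8]. The following proposition provides one stage of the construction.

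**Proposition 3.** *Let $K\subset X$ be closed and let $\delta>0$. There are $c>0$ and $C\ge1$ such that, for every large integer $L$, one can find*

* *an open set $U$ with $|U|\le1/L$ and $|\partial U|=0$,*
* *a polynomial $f\in\mathcal A$ of degree at most $L^8$ with $\|f\|_\infty\le C$,*
* *functions $V_1,\dots,V_L\in H^2$ and numbers $\lambda_1,\dots,\lambda_L\ge L$,*

*with the following properties.*

(i) *$\|R_{\lambda_k}^Ef-V_k\|<1/L$ for all $k$, whenever $E$ is measurable and $U\subset E\subset U\cup K$.*

(ii) *$\max_k|V_k|\ge c\log L$ on $X\setminus K$, except on a set of measure at most $\delta$.*

**Proof.** Constants may depend on $K$, $\delta$ and $d$. Put
$$M=L^4,\qquad \rho_j=L^{-8(L+j)},\qquad \lambda_k=L^4/\rho_k.$$
Since $\lambda_k\le L^{16L+4}$ for $k\le L$, we have, for every fixed $c>0$,
$$\lambda_k\big(e^{-cL^2}+L^2\rho_1^3+\rho_{k+1}\big)=O(L^{-4}),\qquad (\lambda_k\rho_k)^{-1}=L^{-4}.\tag{5}$$
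Let $J(\rho)\subset\mathbb T$ be the open arc centered at $1$ of normalized length $\rho$.

Choose a function $0\le\phi\le1$ of Gevrey class $2$, compactly supported in $X\setminus K$, and equal to $1$ there except on a set of measure at most $\delta/2$. Recall that Fourier transforms of compactly supported functions of this class decay like $e^{-c|\xi|^{1/2}}$, as do Fourier coefficients of periodic ones.

Since $R_\lambda f-V_k=R_\lambda(f-V_k)-G_\lambda V_k$, property (i) will follow from
$$\|G_{\lambda_k}^EV_k\|=O(L^{-2}),\qquad \|R_{\lambda_k}^E(f-V_k)\|=O(L^{-2}).\tag{6}$$

**Holomorphic case.** Let $\phi_M$ be the Fourier sum of $\phi$ over $(-M,M)^d$, so that $\|\phi-\phi_M\|_\infty\le Ce^{-cL^2}$. Put $w=(z_1\bar z_2)^{2M}$ and $\omega_j=e^{2\pi ij/L}$. Define
$$f=\phi_M\,z_1^Mz_2^{(2L-1)M}\prod_{j=3}^dz_j^M,\qquad b_k(w)=\sum_{j=k+1}^L\frac1L\sum_{l=0}^{L-1}(w\bar\omega_j)^l,$$
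$$V_k=f\,b_k(w),\qquad U=\Big\{z:\ w\in\bigcup_{j=1}^L\omega_jJ(\rho_j/L)\Big\}.$$
The map $z\mapsto w$ preserves normalized measure. The requirements on $f$ and $U$ are therefore satisfied.

The polynomial $b_k$ equals $0$ at $\omega_1,\dots,\omega_k$ and $1$ at the other $\omega_j$, and $|b_k'|\le L^2$ on $\mathbb T$. On $\omega_jJ(\rho/L)$ it thus differs from its value at $\omega_j$ by at most $\pi L\rho$. Since $\phi=0$ on $K$, we get
$$\|\chi_{U\cup K}V_k\|^2\le C\big(e^{-cL^2}+L^2\rho_1^3+\rho_{k+1}\big).$$
In every monomial of $f$ or $V_k$, all exponents are positive, and those of $z_1$ and $z_2$ are less than $2ML$. In particular $V_k\in H^2$, and Lemma 1 and (5) give the first half of (6).

Multiplying such a monomial by a nonzero power of $w^L$ makes one exponent negative. Consequently
$$Y=(f-V_k)\,\rho_k^{-1}\chi_{J(\rho_k)}(w^L)\qquad\text{satisfies}\qquad PY=f-V_k.$$
The function $Y$ vanishes unless $w\in\omega_jJ(\rho_k/L)$ for some $j$, and $\|Y\|\le C\rho_k^{-1/2}$. The pieces with $j\le k$ lie in $U$. On the other pieces $|1-b_k|\le\pi L\rho_k$, so $\|(1-\chi_U)Y\|\le CL\rho_k^{1/2}$. Lemma 1 and (5) give the second half of (6).

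For (ii), put $t_j=2\pi j/L$. Summing the geometric series and using $(e^{iy}-1)^{-1}=-\frac12-\frac i2\cot\frac y2$, we find
$$|b_k(e^{it})|\ge\frac{|e^{iLt}-1|}{2L}\,\Big|\sum_{j=k+1}^L\cot\frac{t_j-t}2\Big|.$$
Suppose that $\eta\le t\le2\pi-\eta$ and $|e^{iLt}-1|\ge\eta$. Choose $k$ with $t_k<t<t_{k+1}$. The last sum is then at least $\pi^{-1}L\log L-C_\eta L$. The excluded values of $t$ have measure $O(\eta)$, so a small fixed $\eta$ gives (ii).

**Harmonic case.** Let $\nabla_X$ be the tangential gradient, and let $\Lambda$ multiply spherical harmonics of degree $l$ by $l$. The boundary gradient of the harmonic extension of $u$ is
$$Du=\nabla_Xu+(\Lambda u)\,x.$$
Thus $H^2=D(W^{1,2}(X))$ and $P=D(D^*D)^{-1}D^*$, where the inverse is taken on functions of mean zero.

The operators $\Lambda$ and $P$ are classical pseudodifferential operators of orders $1$ and $0$. Their principal symbols are $|\xi|$ and the orthogonal projection onto $\mathbb C(i\xi+|\xi|x)$. We use the standard formula [14]
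$$A(e^{i\mu\psi}b)=e^{i\mu\psi}\sigma_A(x,\mu\nabla_X\psi)\,b+O(|\mu|^{m-1}),\qquad|\mu|\ge1.\tag{7}$$
It holds uniformly on $X$ when $A$ is classical of order $m$ with principal symbol $\sigma_A$, $b$ is smooth, and $\psi$ is smooth and real with no critical point on the support of $b$.

*Step 1: rapid oscillation in longitude.* On $X_0=\{x\in X:(x_1,x_2)\ne0\}$, put
$$\zeta=\frac{x_1+ix_2}{|x_1+ix_2|},\qquad e=\frac{(-x_2,x_1,0,\dots,0)}{|x_1+ix_2|},\qquad \psi=x_3.$$
We may assume that $\phi$ is supported in $X_0$. Let $\pi_\pm$ be the pointwise orthogonal projections onto $\mathbb C(x\pm ie)$. Then $\pi_0=I-\pi_+-\pi_-$ projects onto the tangent vectors orthogonal to $e$. The vector $\nabla_X\psi$ is such a vector, and it does not vanish on $X_0$. This is where $d\ge3$ is used.

Let $Y\in L^2$ and $b\in L^\infty(\mathbb T)$. As the integer $N$ tends to $+\infty$,
$$\|b(\zeta^N)Y\|\to\|b\|_{L^2(\mathbb T)}\|Y\|,\qquad \|P(\zeta^{\pm N}Y)-\zeta^{\pm N}\pi_\pm Y\|\to0.\tag{8}$$
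The first limit holds because $|b(\zeta^N)|^2$ tends weak-* to its mean. The second follows from (7), a partition of unity and density. Approximating by trigonometric polynomials, with the error controlled by the first limit, we deduce two facts.

(α) If $Y=\pi_0Y$ and $b$ has mean $1$, then $P(b(\zeta^N)Y)\to PY$.

(β) If $V\in H^2$, $h\in H^\infty(\mathbb D)$ and $h(0)=1$, then the field
$$V^N=\big(h(\zeta^N)\pi_++\overline{h(\zeta^N)}\,\pi_-+\pi_0\big)V$$
satisfies $\|V^N-PV^N\|\to0$.

*Step 2: the construction.* For $0\le k\le L$, put $s_k=\pi k/(2L)$ and
$$y_k(t)=\operatorname{sgn}(\sin t)\,\big(|\sin t|-\sin s_k\big)_+,\qquad u_k=M^{-1}\phi\,y_k(M\psi),\qquad V_k=Du_k.$$
Put also
$$B_k=\{x\in X_0:|\sin M\psi|<\sin s_k\},\qquad U=\bigcup_{j=1}^L\big(B_j\cap\{\zeta^N\in J(\rho_j)\}\big).$$
The integer $N$ will be chosen last. The set $U$ is open, its boundary has measure zero, and $|U|\le\rho_1$.

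Each $y_k$ is $1$-Lipschitz with mean zero. Hence $\sum_l|\widehat y_k(l)|\le C$ and $\|V_k\|\le C$. Apply (7) to each Fourier mode of $y_k$. With a tilde denoting the conjugate function, we obtain
$$\Lambda u_k=\phi\,|\nabla_X\psi|\,\widetilde{y_k'}(M\psi)+O(1/M)\quad\text{a.e.}\tag{9}$$
In particular $\|V_0\|_\infty\le C$. The field $V_0$ is smooth, and its Sobolev norm of each order $m$ is $O(M^m)$. By Sobolev embedding, the polynomial $f=\Pi_{M^2}V_0$ satisfies $\|f-V_0\|_\infty=O(1/M)$. It has the required degree and bound.

For $x\in K$ we have $\nabla_Xu_k(x)=0$, and differentiation of the Poisson kernel gives
$$\Lambda u_k(x)=-2\int_X|x-z|^{-d}u_k(z)\,dz=M^{-1}\int_{-1}^1A_x(t)\,y_k(Mt)\,dt.$$
Here $A_x$ is obtained by integrating over the level sets of $\psi$. Since $K$ is at positive distance from the support of $\phi$, the functions $A_x$ are compactly supported and of Gevrey class $2$, uniformly for $x\in K$. Since $\widehat y_k(0)=0$, it follows that
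$$|V_k|\le Ce^{-c\sqrt M}=Ce^{-cL^2}\quad\text{on }K.\tag{10}$$

*Step 3: the first half of (6).* We use a Carleman quenching function in the variable $\zeta^N$. Let $h$ be the outer function with $h(0)=1$ and
$$|h|=\exp\big(L^2(\rho_1-\chi_{J(\rho_1)})\big)\quad\text{on }\mathbb T.$$
Then $|h|\le2$, and $|h|\le2e^{-L^2}$ on $J(\rho_1)$. Moreover $\|h-1\|_{L^2(\mathbb T)}^2\le e^{2L^2\rho_1}-1=O(L^{-4})$.

Form $V_k^N$ as in (β), so that $|V_k^N|\le2|V_k|$. On $B_k$ we have $u_k=0$, and therefore $\pi_0V_k=0$. Hence $|V_k^N|\le2e^{-L^2}|V_k|$ on the pieces of $U$ with $j\le k$. The other pieces lie in $\{\zeta^N\in J(\rho_{k+1})\}$. By (8) and (10),
$$\limsup_{N\to\infty}\|\chi_{U\cup K}V_k^N\|^2\le C\big(e^{-cL^2}+\rho_{k+1}\big),\qquad \limsup_{N\to\infty}\|V_k^N-V_k\|\le CL^{-2}.$$
By Lemma 1,
$$\|G_{\lambda_k}^EV_k\|\le\|V_k-PV_k^N\|+\lambda_k^{1/2}\|\chi_{U\cup K}PV_k^N\|.$$
In view of (β) and (5), this is $O(L^{-2})$ for all sufficiently large $N$.

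*Step 4: the second half of (6).* For a spherical harmonic $v$ of degree $l$,
$$P\nabla_Xv=\frac{l+d-2}{2l+d-2}\,Dv,\qquad \|Dv\|^2=l(2l+d-2)\|v\|^2.$$
Thus $\|Dv-2P\nabla_Xv\|\le(d-2)\|v\|$ for all $v\in W^{1,2}(X)$. Apply this to $v=u_0-u_k$. We find
$$\|f-V_k-PY\|=O(1/M),\qquad Y=2\phi\,\chi_{B_k}\cos(M\psi)\,\nabla_X\psi.$$
Note that $Y=\pi_0Y$. The field $Y^N=\rho_k^{-1}\chi_{J(\rho_k)}(\zeta^N)Y$ vanishes off $U$. By (α) and (8), $PY^N\to PY$ and $\|Y^N\|\to\rho_k^{-1/2}\|Y\|$. Lemma 1 and (5) give the second half of (6) for large $N$. We fix one $N$ for which Steps 3 and 4 hold for all $k\le L$.

*Step 5: the lower bound.* The derivative $y_k'$ is $\cos t$ times the characteristic function of $(s_k,\pi-s_k)+\pi\mathbb Z$. The commutator of conjugation with multiplication by $\cos t$ involves only the Fourier coefficients of index $0,\pm1$. Therefore
$$\widetilde{y_k'}(t)=\frac{\cos t}\pi\log\left|\frac{\sin(t-s_k)}{\sin(t+s_k)}\right|+O(1).$$
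Suppose that $\operatorname{dist}(t,\frac\pi2\mathbb Z)\ge\eta$. Choose $k$ so that $s_k$ is within $\pi/(2L)$ of $\operatorname{dist}(t,\pi\mathbb Z)$. One of the two sines is then $O(1/L)$, and the modulus of the other is bounded below in terms of $\eta$. So $|\widetilde{y_k'}(t)|\ge c_\eta\log L$ for large $L$.

The distribution of $\psi$ has bounded density. The set where $t=M\psi$ is excluded thus has measure $O(\eta)$. With a small fixed $\eta$, formula (9) gives (ii). ∎

**Proof of Theorem 5.** We construct open sets $E_m$ with boundaries of measure zero, polynomials $F^{(m)}$, integers $L_m$ and numbers $\epsilon_m>0$. We begin with $E_0$, $F^{(0)}=0$, $L_0=1$ and $\epsilon_0=\epsilon$.

At stage $m\ge1$, Theorem 4 provides $A_m\ge1$ such that
$$\Big\|\sup_{\lambda\ge1}|R_\lambda^EF^{(m-1)}|\Big\|\le A_m\qquad\text{for every }E\supset E_0.$$
Let $c,C$ be the constants of Proposition 3 for $K=\overline{E_{m-1}}$ and $\delta=2^{-m}$. Since $W$ is nondecreasing, $\liminf W(L^8)/\log^2L=0$. We can therefore choose a large $L_m>L_{m-1}$ such that $a_m=3\cdot2^mA_m/(c\log L_m)$ satisfies
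$$Ca_m\le\frac{2^{-m}}{L_{m-1}},\qquad Ca_mW(L_m^8)^{1/2}\le2^{-m},\qquad \frac1{L_m}\le2^{-m}\min_{i<m}\epsilon_i.\tag{11}$$
Take $U,f,V_k,\lambda_k$ from Proposition 3 with $L=L_m$. Set $E_m=E_{m-1}\cup U$ and $F^{(m)}=F^{(m-1)}+a_mf$.

For $E\supset E_m$, the resolvent identity gives
$$\|R_\lambda^Ef-R_\lambda^{E_m}f\|\le\lambda\|\chi_{E\setminus E_m}R_\lambda^{E_m}f\|.$$
Hence there is $\epsilon_m>0$ such that the finitely many strict inequalities (i) remain true whenever $E\supset E_m$ and $|E\setminus E_m|\le\epsilon_m$. This completes stage $m$.

Put $E=\bigcup E_m$ and $F=\lim F^{(m)}$. By (11), the limit is uniform, $\sum W(k)\|F_k\|^2\le1$, and $|E\setminus E_m|\le\epsilon_m$ for all $m\ge0$. With the data of stage $m$,
$$R_{\lambda_k}^EF=R_{\lambda_k}^EF^{(m-1)}+a_mV_k+r_k,\qquad \|r_k\|\le2^{1-m}/L_m.$$
In particular $\|\max_k|r_k|\|\le2^{1-m}$. By (ii) and Chebyshev's inequality,
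$$\max_k|R_{\lambda_k}^EF|\ge3\cdot2^mA_m-2^mA_m-1\ge2^m$$
on $X\setminus E$, except on a set of measure $O(2^{-m})$. Here $\lambda_k\ge L_m\to\infty$. Since $g_\lambda=F-R_\lambda^EF$ and $F$ is bounded, the Borel–Cantelli lemma finishes the proof. ∎

Theorems 4 and 5 together identify the exact Weyl multiplier.

**Corollary 2.** *On the sphere ($d\ge3$) and on the torus ($d\ge2$), the following are equivalent for a positive nondecreasing sequence $W$.*

1. *For every nonempty open $E$ and every $F\in H^2$ with $\sum W(k)\|F_k\|^2<\infty$, we have $g_\lambda\to F$ a.e. on $X\setminus E$.*
2. *$\liminf_{k\to\infty}W(k)/\log^2k>0$.*

## 4. Applications

**Example 1: Cauchy data on a cap.** Let $\Omega$ be the unit ball of $\mathbb R^3$, and let $E$ be a cap with $0<|E|<|X|$. The field $(1+1/\lambda)g_\lambda$ minimizes
$$(1+\lambda)\|\chi_E(g-F)\|^2+\|(1-\chi_E)g\|^2,\qquad g\in H^2.$$
It is therefore the best $L^2(E)$ approximation to $F$ among the fields whose norm on $X\setminus E$ does not exceed its own. This is the $L^2$ bounded extremal problem of [2].

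These solutions converge to $F$ in $L^2$. By Corollary 1, for every $p>2$ there are exact data from some $F\in H^p$ for which they are unbounded in $L^p$. Iterated Tikhonov regularization and Showalter's method have the same defect. Indeed, Theorem 3 applies to $\Phi(t)=1-(1+t)^{-m}$ and to $\Phi(t)=1-e^{-t}$.

**Example 2: products of arcs.** Theorem 3 applies to every $C^1$ domain of $\mathbb T^d$ whose closure lies in an open coordinate cube, because all normals occur on its boundary. It does not apply to a product of arcs, and there the answer is different.

*Let $E=I_1\times\dots\times I_d$, $d\ge2$, where each $I_j$ is an arc of normalized length strictly between $0$ and $1$. If*
$$\frac{2d}{d+1}<p<\frac{2d}{d-1},$$
*then the $G_\lambda$ are uniformly bounded on $H^p$, and $g_\lambda\to F$ in $H^p$ for every $F\in H^p$. For all other $p\in(1,\infty)$, their norms tend to infinity.*

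**Proof.** The projection $P$ is bounded on $L^p$ and $R_\lambda$ is self-adjoint. By duality, it suffices to study the norms for $p\ge2$. Put $a=\frac12-\frac1p$. The stated condition becomes $2da<1$.

Let $\varphi_j$ map the strip $0<\Im w<\pi$ conformally onto $\mathbb D$, with $\mathbb R$ going to $I_j$. This is the substitution of [7] followed by a Möbius map, and $|\varphi_j'(w)|\asymp e^{-|\Re w|}$. For $F\in H^2$, write
$$g(w)=F\big(\varphi_1(w_1),\dots,\varphi_d(w_d)\big)\prod_j\varphi_j'(w_j)^{1/2}=\int_{\mathbb R^d}e^{-i\sigma\cdot w}c_F(\sigma)\,d\sigma.$$
Up to a common constant factor,
$$\|\chi_EF\|^2=\int|c_F|^2,\qquad \|F\|^2=\int|c_F|^2\prod_j(1+e^{2\pi\sigma_j}).$$
Hence $R_\lambda$ multiplies $c_F$ by
$$m_\lambda(\sigma)=\Theta\Big(\sum_j\mu(\sigma_j)-\log\lambda\Big),\qquad \Theta(z)=\frac1{1+e^{-z}},\quad \mu(\sigma)=\log(1+e^{2\pi\sigma}).$$
Also, $\|F\|_p$ is comparable to the sum of the $L^p$ norms of $e^{a\sum|\Re w_j|}g$ over the $2^d$ planes on which each $\Im w_j$ is $0$ or $\pi$.

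Suppose first that $3\eta=\pi-2\pi da>0$. Since $|\Im\mu(\sigma)|\le2\pi|\Im\sigma|$ for $|\Im\sigma|<\frac12$, the function $m_\lambda$ is bounded and holomorphic on the tube $|\Im\sigma_j|\le a$. The weight above is comparable to the sum of the $2^d$ exponentials $e^{\sum\pm a\Re w_j}$. By shifting contours for polynomial $F$, it suffices to bound the $L^p$ multiplier norm of $m_\lambda$ on each plane $\Im\sigma_j=\pm a$.

Divide each line $\mathbb R\pm ia$ into two distant half-lines and finitely many short intervals. Approximate $\mu$ by $0$ on the left half-line, by $2\pi\sigma$ on the right one, and by one of its values on each short interval. Each remainder extends to a function of arbitrarily small $W^{1,2}(\mathbb R)$ norm, hence of arbitrarily small multiplier norm. On each product of these intervals we thus have
$$m_\lambda=\Theta(l+r)=\sum_{k\ge0}\frac{\Theta^{(k)}(l)}{k!}\,r^k.$$
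Here $r$ has multiplier norm at most $\eta$. The function $l$ is affine with real linear part, and $|\Im l|\le\pi-3\eta$. Only the real part of the constant term of $l$ depends on $\lambda$.

By Cauchy's estimates, the supremum and total variation of $\Theta^{(k)}$ on the relevant horizontal lines are at most $Ck!(2\eta)^{-k}$. Functions of bounded variation of one linear form are $L^p$ multipliers, with norm controlled by these two quantities. Characteristic functions of products of intervals are $L^p$ multipliers too. Summing the series gives a bound independent of $\lambda$.

The range of $p$ is open, and $R_\lambda F\to0$ in $H^2$. Hölder's inequality gives convergence in $H^p$ for polynomials, and density gives it for all $F\in H^p$.

Suppose now that $2da\ge1$. For $|\Im\sigma_j|<a$, Hölder's inequality shows that $F\mapsto c_F(\sigma)$ is a bounded functional on $H^p$, holomorphic in $\sigma$. It is nonzero, as one sees by taking $g$ Gaussian. If $R_\lambda$ is bounded on $H^p$, analytic continuation gives
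$$c_F(\sigma)=\big(1+\lambda e^{-\sum\mu(\sigma_j)}\big)\,c_{R_\lambda F}(\sigma),\qquad\text{so}\qquad 1\le\big|1+\lambda e^{-\sum\mu(\sigma_j)}\big|\,\|R_\lambda\|_{H^p\to H^p}.$$
Fix $0<\vartheta<\pi$ and choose all $\sigma_j$ so that $1+e^{2\pi\sigma_j}=\lambda^{1/d}e^{i\vartheta/d}$. This choice is allowed for large $\lambda$, because $\Im\sigma_j\to\vartheta/(2\pi d)<a$. Thus
$$\liminf_{\lambda\to\infty}\|R_\lambda\|_{H^p\to H^p}\ge|1+e^{-i\vartheta}|^{-1}.$$
Letting $\vartheta\to\pi$ finishes the proof. ∎
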